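# Kernel-Independent Stability of Compositions and Convex Combinations of Separable Bregman Resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the set-valued mappings on $\mathbb R^n$ with the following property: in every linear coordinate system, all compositions and convex combinations of their Bregman resolvents obey a linear bound which is uniform over all separable kernels. For families of maximal monotone mappings, we also characterize uniform stability at a common zero. In both cases the answer is a sign condition, and it suffices to test a single resolvent step with quadratic kernels. The proofs rest on a new fixed point theorem for discontinuous mappings. As an application, we prove that the Bregman proximal point method with nonsummable step sizes converges for every separable Legendre kernel and every real analytic convex function on $\mathbb R^n$ which attains its minimum over the closure of the kernel's domain.

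2020 Mathematics Subject Classification: 47H05, 47H09, 47H10, 52A41, 90C25.

Key words and phrases. Bregman distance, conjugate resolvent, fixed point, Lyapunov function, monotone mapping, Picard iteration, separable function.

## 1 Introduction

Iterative methods based on Bregman distances are usually analyzed by measuring the distance from the iterates to a solution. Building on work of Reich [19], Martín-Márquez, Reich and Sabach [13] developed this approach for compositions and convex combinations of right Bregman strongly nonexpansive operators, and applied it to conjugate resolvents and projections. The approach gives no information when there is no solution, or when all solutions lie at infinite Bregman distance. Convergence to a boundary point also needs further assumptions [3, 17]. Moreover, turning Bregman estimates into norm estimates introduces constants which depend on the kernel $f$.

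Several results suggest that more is true. Arbitrary products of orthogonal projections onto finitely many affine subspaces of $\mathbb R^n$ are bounded, even without a common point [1, 14]. This has been extended to polyhedra [5] and to string averages [18]. A single projection onto a subspace is bounded uniformly over all diagonal quadratic kernels [21, 23]. For the entropy kernel, invariant regions are the basis of the persistence theorems for mass-action systems [7, 15, 16].

We find the exact condition behind these phenomena in finite dimensions. For a set-valued mapping $A$ on $\mathbb R^n$, consider all the points $x$ obtained from $x_0$ by compositions and convex combinations of the operators $(I+\lambda A\circ\nabla f)^{-1}$, $\lambda>0$. Theorem 5.1 shows that the following statements are equivalent.

- For each vector $r$, we have $\langle a,r\rangle\ge0$ whenever $a\in Ay$ and $y$ is far from the origin in a direction close to that of $r$.
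- In each linear coordinate system, an estimate $\|\nabla f(x)\|\le C(1+\|\nabla f(x_0)\|)$ holds with one constant $C$ for all separable kernels.
- In each linear coordinate system, such an estimate holds for a single step and all separable quadratic kernels.

Theorem 5.2 is the corresponding result for stability at a common zero of maximal monotone mappings. The mappings need not be polyhedral. The summands of $f$ need only be differentiable and strictly convex, and the zero may lie at infinite Bregman distance. Our constants come from a compactness argument and are not explicit.

The main tool is Theorem 4.2. It provides one finite set of slopes from which a convex, piecewise affine Lyapunov function can be built for every separable kernel. Its closest predecessor is the affine approximation lemma of [15, Lemma 2.1], reproduced in [16], which treats the coordinates $x_i=h^{p_i}$ as $h\to0$. From that work we take the use of an arbitrary tolerance function, and of the cell of slope zero as a trapping set. Its proof relies on the separation of scales between powers of $h$, which is absent for a general kernel. We argue instead through a fixed point theorem involving an ordered vector space.

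The definitions are given in Section 2. Section 3 contains the fixed point theorem and Section 4 the construction of the Lyapunov functions. The two characterizations are proved in Section 5, together with an example showing that separability cannot be dropped. Section 6 treats the Picard iteration. The last section contains applications to the proximal point method, to projections and to reaction networks.

## 2 Preliminaries

We write $\|\cdot\|$ for the maximum norm and $N_C$ for the normal cone mapping of a closed convex set $C$. The Bregman distance is
$$D_f(x,x'):=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle.$$

**Definition 2.1** (Separable kernels)**.** Let $B$ be an $m\times n$ matrix of rank $n$. The class $\mathcal F_B$ consists of the functions
$$f(x)=\sum_{j=1}^m\varphi_j\big((Bx)_j\big),\qquad x\in U_f:=\{x:Bx\in I_1\times\dots\times I_m\},$$
where $\varphi_j$ is differentiable and strictly convex on an open interval $I_j$, and $U_f\neq\emptyset$. When $B$ is the identity, we call $f$ *separable*. A separable function is *Legendre* if each $|\varphi_j'|$ tends to infinity at the finite endpoints of $I_j$.

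With $\varphi'(u):=(\varphi_j'(u_j))_j$, we have $\nabla f(x)=B^{T}\varphi'(Bx)$.

**Definition 2.2** (Steps, arcs and orbits)**.** Let $A:\mathbb R^n\to2^{\mathbb R^n}$ and $f\in\mathcal F_B$. There is a *step* from $x\in U_f$ to $x'\in U_f$ if
$$x-x'\in\lambda A(\nabla f(x'))\quad\text{for some }\lambda>0.$$
An *arc* is an absolutely continuous curve in $U_f$, defined on a compact interval, with $-\dot x(t)\in A(\nabla f(x(t)))$ almost everywhere. The *orbit* $O(x_0)$ is the smallest convex set which contains $x_0$ and contains the endpoint of every step and every arc starting in it.

A step is an application of the conjugate resolvent $(I+\lambda A\circ\nabla f)^{-1}$ of [13, Definition 8.1], with the roles of $f$ and $f^*$ interchanged. If $A$ is the union of a family of mappings, then $O(x_0)$ contains the images of $x_0$ under all compositions and convex combinations of their conjugate resolvents. For a Legendre function $f$, the substitution $y=\nabla f(x)$ turns steps into the usual Bregman resolvents $(\nabla f^*+\lambda A)^{-1}\circ\nabla f^*$. It turns convex combinations into the block operators of [13, Section 6].

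**Definition 2.3** (Outward mappings)**.** Let $A:\mathbb R^n\to2^{\mathbb R^n}$.

(i) $A$ is *outward at* $p\in\mathbb R^n$ if each $r\in\mathbb R^n$ has a neighborhood $N$ such that $\langle a,r\rangle\ge0$ for all $a\in A(p+N)$.

(ii) $A$ is *outward at infinity* if for each $r\in\mathbb R^n$ there are a neighborhood $N$ of $r$ and $t_0>0$ such that $\langle a,r\rangle\ge0$ for all $a\in A(tN)$ and $t\ge t_0$.

A monotone mapping is *paramonotone* if $a\in Ay$, $a'\in Ay'$ and $\langle a-a',y-y'\rangle=0$ imply $a'\in Ay$.

**Remark 2.4.** No uniformity in $r$ is required in Definition 2.3. Both properties pass to finite unions and finite sums.

Let $A=M^{T}\circ G\circ M$, where $M$ is linear and $G:\mathbb R^d\to\mathbb R^d$ is continuous and strictly monotone. Then $A$ is paramonotone, and it is outward at each of its zeroes $p$. Indeed, $\langle Ay,r\rangle$ vanishes identically if $Mr=0$, and is positive at $y=p+r$ otherwise. If $G$ is Lipschitz and strongly monotone, the same two cases show that $A$ is outward at infinity. A rotation of the plane through a right angle has neither property. ◊

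We use standard facts about monotone mappings from [4]. We also need the following form of the Knaster–Kuratowski–Mazurkiewicz lemma.

**Proposition 2.5** (*cf.* [11])**.** *Let $R$ be a finite set, and let the simplex of probability vectors $(\mu_r)_{r\in R}$ be covered by closed sets $F_r$, $r\in R$, with $\mu_r>0$ on $F_r$. Then $\bigcap_rF_r\ne\emptyset$.*

## 3 A fixed point theorem for discontinuous mappings

From now on, $Q:=[-1,1]^m$.

**Theorem 3.1** (Existence of fixed points)**.** *Let $V$ be a totally ordered real vector space and let $g_1,\dots,g_m:\mathbb R\to V$ be strictly increasing. Suppose that $H:Q\to V$, $x:Q\to V^m$ and $\xi:Q\to Q$ satisfy, for all $q,z\in Q$ and all $i$,*
$$H(z)\ge H(q)+\sum_j(z_j-q_j)\,x_j(q),\tag{1}$$
$$g_i(u)\le x_i(q)\ \text{ if }u<\xi_i(q),\qquad g_i(u)\ge x_i(q)\ \text{ if }u>\xi_i(q).\tag{2}$$
*Then $\xi$ has a fixed point.*

For $m=1$ this is a case of Tarski's theorem [22]. For $V=\mathbb R$ one can maximize $H(q)-\sum_i\int_0^{q_i}g_i$, a device known from potential games [9, 12]. We need non-Archimedean spaces $V$, in which neither these integrals nor the maximum are available. We therefore work on a minimal invariant set, as is customary in metric fixed point theory [10], and find a scale at which the real argument applies.

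*Proof.* **Step 1: a minimal set and its barriers.** By Zorn's lemma there is a minimal nonempty compact set $Z\subset Q$ with $\xi(Z)\subset Z$. It has the property
$$\emptyset\ne Y\subset Z\ \text{ and }\ \overline{\xi(Y)}\subset Y\quad\Longrightarrow\quad Y=Z,\tag{3}$$
because $\overline{\xi(Y)}$ is then compact and invariant. Suppose that $Z$ is not a singleton. We consider only points of $Z$, and ignore the coordinates which are constant on $Z$.

Let $\alpha_i<\beta_i$ be the extreme values of the $i$th coordinate on $Z$. Call $t\in[\alpha_i,\beta_i]$ a *barrier* if there is no $q\in Z$ for which $t$ lies strictly between $q_i$ and $\xi_i(q)$. The barriers form a closed set containing $\alpha_i$ and $\beta_i$.

Let $t<\beta_i$ be a barrier. By minimality, $\{q\in Z:q_i\le t\}$ is not invariant. Hence $q_i\le t<\xi_i(q)$ for some $q$, and $(t,\xi_i(q))$ contains no barrier. The same argument applies on the left, so there are finitely many barriers.

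Call the open intervals between consecutive barriers *gaps*, and let $s_J$ be the midpoint of a gap $J$. Choose a gap $J_i(q)$ whose closure contains $q_i$ and $\xi_i(q)$. Let $\ell_i:[\alpha_i,\beta_i]\to V$ be affine with slope $g_i(s_J)$ on the closure of each gap $J$. Put
$$d_i(q):=x_i(q)-g_i(s_{J_i(q)}),\qquad \Psi(q):=H(q)-\sum_i\ell_i(q_i),$$
$$\widehat\Psi(q):=\Psi(q)+\sum_i(\xi_i(q)-q_i)\,d_i(q).$$
Call $\omega\in V$ a *scale* if $\omega=\lambda(g_j(u')-g_j(u))$ for some $\lambda>0$, some $j$, and points $u<u'$ in one gap of the $j$th coordinate. Since $V$ is totally ordered,
$$W:=\{v\in V:|v|\le\omega\text{ for some scale }\omega\}$$
is a linear subspace. By (2), the term $(\xi_i(q)-q_i)d_i(q)$ is nonnegative if $\xi_i(q)$ is a barrier, and belongs to $W$ otherwise.

**Step 2: bounds for $\Psi$ and $\widehat\Psi$.** For $z\in Z$, choose a small open cube $N_z$ centered at $z$. If $z_i$ is a barrier, we require the $i$th side to contain no midpoint and no other barrier. If $z_i$ lies in a gap, we require the closure of the $i$th side to lie in that gap.

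If $\xi(q)\in N_z$, then $z_i\in\overline{J_i(q)}$ for each $i$, so (1) gives
$$\Psi(z)\ge\widehat\Psi(q)+\sum_ie_i,\qquad e_i:=(z_i-\xi_i(q))\,d_i(q).\tag{4}$$
By (2), $e_i\ge0$ when $z_i$ is a barrier. Otherwise $|d_i(q)|$ is bounded by an element of $W$ which depends only on $z$.

Consequently, for each $p\in Z$, property (3) applies to the set of those $z$ for which $\Psi(z)-\Psi(p)$ is bounded below by some element of $W$. Interchanging $p$ and $z$, we get $\Psi(z)-\Psi(p)\in W$ for all $p,z\in Z$. After adding a constant to $H$, we have $\Psi(Z)\subset W$.

Finitely many cubes $N_z$ cover $Z$. Thus (4) shows that $\widehat\Psi$ is bounded above on $Z$ by a single element of $W$. In particular, every term $(\xi_i(q)-q_i)d_i(q)$ belongs to $W$.

**Step 3: choice of a scale.** Given a scale $\omega$, define
$$[v]:=\sup\{\lambda\in\mathbb R:\lambda\omega\le v\}\in[-\infty,+\infty].$$
This function is nondecreasing and commutes with multiplication by nonzero real numbers. It is additive whenever the expression $\infty-\infty$ does not occur. On each gap $J$ put
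$$\gamma_i(u):=[g_i(u)-g_i(s_J)].$$
Then $\gamma_i$ is nondecreasing on $J$ and vanishes at $s_J$. Enlarging $\omega$ does not increase $|\gamma_i|$. Call an endpoint $t$ of $J$ a *light end* of $J$ if, for some scale, $\gamma_i$ is integrable between $s_J$ and $t$. Otherwise call it a *heavy end* of $J$.

If $q_i\ne\xi_i(q)$, then $d_i(q)\in W$ by Step 2. If, in addition, $\xi_i(q)$ is an end of $J=J_i(q)$, then (2) shows that $|d_i(q)|$ bounds $|g_i-g_i(s_J)|$ between $s_J$ and that end. Hence that end is light.

Choose $\nu_i:[\alpha_i,\beta_i]\to\mathbb Z$ which is constant on each gap, takes the same value at the light ends of that gap, and is larger by one at its heavy ends. Let $p$ minimize $\nu(q):=\sum_i\nu_i(q_i)$ over $Z$. By the preceding paragraph, $\nu_i(\xi_i(q))\le\nu_i(q_i)$ for all $i$. The inequality is strict if $q_i\neq\xi_i(q)$ and $q_i$ is a heavy end of $J_i(q)$. Therefore
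$$\nu(q)=\nu(p)\ \text{ and }\ q_i\ne\xi_i(q)\quad\Longrightarrow\quad q_i\text{ is not a heavy end of }J_i(q).\tag{5}$$

Now fix a scale $\omega$ so large that:

- $\widehat\Psi\le\Psi(p)+\omega$ on $Z$;
- each $\gamma_i$ is integrable between the midpoint and the light ends of each gap;
- each $\gamma_i$ is finite near every midpoint, and also at $p_i$ if $p_i$ lies in a gap.

Let $o_i:=p_i$ if $p_i$ is a barrier, and otherwise let $o_i$ be the midpoint of its gap. Put $\Gamma_i(u):=\int_{o_i}^u\gamma_i$ if $\gamma_i$ is integrable between $o_i$ and $u$, and $\Gamma_i(u):=+\infty$ if it is not. Set $\Gamma(q):=\sum_i\Gamma_i(q_i)$. Then $\Gamma(p)<\infty$.

By monotonicity, $\gamma_i$ is not integrable on any subinterval of a gap which adjoins a heavy end of that gap. Thus $\Gamma(q)<\infty$ implies $\nu(q)=\nu(p)$.

Suppose that $\Gamma_i(u)<\infty$ at some $u\in\overline J$ which is not a heavy end of $J$. The segment from $o_i$ to $u$ contains either $s_J$ or the end of $J$ on the same side of $s_J$ as $u$. In the second case this end must be light. In both cases
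$$\Gamma_i(s_J)<\infty\quad\text{and}\quad\Gamma_i(u')=\Gamma_i(s_J)+\int_{s_J}^{u'}\gamma_i\quad\text{for all }u'\in\overline J,\tag{6}$$
where the integral lies in $[0,+\infty]$. So for each gap $J$, either (6) holds or $\Gamma_i\equiv+\infty$ on $J$. It follows that $\Gamma$ is lower semicontinuous.

**Step 4: $\Gamma$ is finite.** We apply (3) to
$$Y:=\{z\in Z:\ \Gamma(z)<\infty,\ \ [\Psi(z)-\Psi(p)]\ge\Gamma(z)-\Gamma(p)\},$$
which contains $p$. Let $q\in Y$. If $q_i\ne\xi_i(q)$, then (5) shows that (6) holds for $J_i(q)$. Integrating the inequalities supplied by (2), we obtain, for every $i$,
$$[(\xi_i(q)-q_i)\,d_i(q)]\ge\Gamma_i(\xi_i(q))-\Gamma_i(q_i)>-\infty.\tag{7}$$
Hence
$$1\ge[\widehat\Psi(q)-\Psi(p)]\ge\Gamma(\xi(q))-\Gamma(p).\tag{8}$$

Let $q^k\in Y$ and $\xi(q^k)\to z$. Then $\Gamma(z)\le\liminf_k\Gamma(\xi(q^k))<\infty$. In view of (4) and (8), we will have $z\in Y$ if the corresponding terms $e_i^k$ satisfy $\liminf_k[e_i^k]\ge0$.

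This is clear if $z_i$ is a barrier. Let $z_i$ lie in a gap $J$. If $\gamma_i$ is finite near $z_i$, then $[d_i(q^k)]$ is eventually bounded and $[e_i^k]\to0$. Otherwise $z_i\ne s_J$, say $z_i>s_J$. Since $\Gamma_i(z_i)<\infty$, the function $\gamma_i$ is finite on $[s_J,z_i)$. It must therefore be infinite on the part of $J$ to the right of $z_i$. By (6) and (8), this forces $s_J<\xi_i(q^k)\le z_i$ for large $k$, and so $e_i^k\ge0$.

Thus $Y=Z$. In particular, $\Gamma_i(\alpha_i)$ and $\Gamma_i(\beta_i)$ are finite. So $\gamma_i$ is integrable on $[\alpha_i,\beta_i]$ and finite on every gap.

**Step 5: the contradiction.** Now $\Gamma$ is continuous, and (7) holds for all $q\in Z$. Keep $\omega$ and $\Gamma$ fixed, and repeat Step 4 with an arbitrary $p'\in Z$ in place of $p$. This is possible because (5) and the first inequality in (8) were used only to deal with infinite values of $\Gamma$. We obtain
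$$[\Psi(z)-\Psi(p')]\ge\Gamma(z)-\Gamma(p')\quad\text{for all }z,p'\in Z.\tag{9}$$

Since $\omega$ is a scale, some $\gamma_j$ is nonconstant on a gap. That gap contains a point $v$ on no neighborhood of which $\gamma_j$ is constant. As $v$ is not a barrier, it lies strictly between $q_j$ and $\xi_j(q)$ for some $q\in Z$. For this $q$, inequality (7) is strict when $i=j$. Using (4) with $z=\xi(q)$, we get
$$[\Psi(\xi(q))-\Psi(q)]>\Gamma(\xi(q))-\Gamma(q).$$
This contradicts (9) with $z=q$ and $p'=\xi(q)$. Hence $Z$ is a singleton, and its element is a fixed point. □

## 4 Piecewise affine functions with prescribed slopes

Call $\theta:\mathbb R^m\to Q$ *diagonal* if $\theta(u)=(\theta_i(u_i))_i$, where each $\theta_i$ is continuous and nondecreasing. In this section $E:Q\to(0,\infty)$ is an arbitrary function. It need not be continuous or bounded away from zero.

**Lemma 4.1** (Finite form of Theorem 3.1)**.** *There is a nonempty finite set $R\subset Q$, depending only on $E$, with the following property. If $\theta$ is diagonal, and $c_r\in\mathbb R$ and $u^r\in\mathbb R^m$ satisfy*
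$$c_z\ge c_r+\langle u^r,z-r\rangle\quad\text{for all }r,z\in R,\tag{10}$$
*then $\|\theta(u^r)-r\|<E(r)$ for some $r\in R$.*

*Proof.* Suppose that each nonempty finite $R\subset Q$ has a counterexample. Denote its data $c_r$, $u^r$ and $\theta(u^r)$ by $H^R(r)$, $x^R(r)$ and $\xi^R(r)$, and extend these functions to $Q$ by zero.

For $r,z\in R$, the inequality $\xi_i^R(r)<\xi^R_i(z)$ implies $x^R_i(r)<x^R_i(z)$. Since $R$ is finite, there are strictly increasing functions $g_i^R:\mathbb R\to\mathbb R$, possibly with jumps, for which (2) holds at the points of $R$.

Take an ultrafilter on the collection of these sets $R$ which contains $\{R:q\in R\}$ for each $q\in Q$. Let $V$ be the corresponding ultrapower of $\mathbb R$. Define $H(q)$, $x_i(q)$ and $g_i(u)$ as the classes of the respective families in $V$, and let $\xi(q)\in Q$ be the limit of $\xi^R(q)$ along the ultrafilter. Each $g_i$ is strictly increasing and (1) holds. So does (2), because its premises are strict inequalities. But $\|\xi(q)-q\|\ge E(q)>0$ for all $q\in Q$, contrary to Theorem 3.1. □

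A slope $r$ of a function $\Phi=\max_r(\langle r,\cdot\rangle-c_r)$ is *active* at $u$ if it attains the maximum there.

**Theorem 4.2** (Universal set of slopes)**.** *Let $R$ be the set given by Lemma 4.1. For every diagonal $\theta$, there are a nonempty set $R'\subset R$ and a function*
$$\Phi(u)=\max_{r\in R'}\big(\langle r,u\rangle-c_r\big)$$
*such that $\|\theta(u)-r\|\le E(r)$ whenever $r$ is active at $u\in\mathbb R^m$.*

*Proof.* Fix $k\in\mathbb N$. For $r\in R$, let $F_r$ be the set of probability vectors $\mu$ on $R$ for which some $u\in[-k,k]^m$ satisfies
$$\mu_re^{\langle r,u\rangle}=\max_{z\in R}\mu_ze^{\langle z,u\rangle}\quad\text{and}\quad\|\theta(u)-r\|\ge E(r).$$
This set is closed, and $\mu_r>0$ on it. If some $\mu$ belonged to all the sets $F_r$, then the numbers $c_r=-\log\mu_r$ and the corresponding points $u^r$ would satisfy (10) and contradict Lemma 4.1. By Proposition 2.5, some $\mu^k$ therefore belongs to none of them.

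Pass to a subsequence along which $\mu^k\to\mu$, and put
$$\Phi(u):=\max\{\langle r,u\rangle+\log\mu_r:\mu_r>0\}.$$
If $r$ is the only maximizer at $u$, then it is also the maximizer for $\mu^k$ when $k$ is large. Hence $\|\theta(u)-r\|<E(r)$.

Let $R'$ consist of the slopes which are the only maximizer at some point. Points with a unique maximizer are dense, so deleting the other slopes does not change $\Phi$. For $r\in R'$, the set where $r$ is active is the closure of the set where it is the only maximizer. The assertion now follows from the continuity of $\theta$. □

## 5 Compositions and convex combinations of conjugate resolvents

We can now state the main results.

**Theorem 5.1** (Uniform boundedness)**.** *For any $A:\mathbb R^n\to2^{\mathbb R^n}$, the following assertions are equivalent.*

(i) *$A$ is outward at infinity.*

(ii) *For every matrix $B$ with $n$ columns and rank $n$, there is $C=C(A,B)$ such that*
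$$\|\nabla f(x)\|\le C\big(1+\|\nabla f(x_0)\|\big)$$
*for all $f\in\mathcal F_B$, $x_0\in U_f$ and $x\in O(x_0)$.*

(iii) *For every invertible $B$, there is $C$ such that this inequality holds for all $f(x)=\frac12\sum_jd_j(Bx)_j^2$ with $d_j>0$, and all single steps from $x_0$ to $x$.*

**Theorem 5.2** (Uniform stability)**.** *Let $A$ be the union of a family of maximal monotone mappings on $\mathbb R^n$ with a common zero $p$. The following assertions are equivalent.*

(i) *$A$ is outward at $p$.*

(ii) *For every matrix $B$ with $n$ columns and rank $n$, and every $\varepsilon>0$, there is $\delta>0$ such that*
$$\|\nabla f(x_0)-p\|<\delta\quad\Longrightarrow\quad\|\nabla f(x)-p\|\le\varepsilon$$
*for all $f\in\mathcal F_B$, $x_0\in U_f$ and $x\in O(x_0)$.*

(iii) *Assertion (ii) holds when restricted to invertible $B$, to the quadratic kernels of Theorem 5.1(iii), and to single steps.*

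Given $f\in\mathcal F_B$, $w\in\mathbb R^m$ and $L>0$, write
$$\eta(x):=\frac{\varphi'(Bx)-w}{L},\qquad\text{so that}\qquad\nabla f(x)=B^{T}w+LB^{T}\eta(x).$$

**Lemma 5.3** (Invariant sets)**.** *Let $E:Q\to(0,\infty)$ satisfy $E(0)<1$ and $E(r)\le\|r\|/2$ for $r\ne0$. Let $R$ be given by Lemma 4.1, and put*
$$\sigma:=\min\big(\{1\}\cup\{\|r\|/2:r\in R\setminus\{0\}\}\big).$$
*Assume that*

(a) *$\langle Ba,r\rangle\ge0$ whenever $r\in R$, $\|\zeta-r\|\le E(r)$ and $a\in A(B^{T}w+LB^{T}\zeta)$;*

(b) *every step from a point with $\|\eta\|\le E(0)$ ends at a point with $\|\eta\|\le1$.*

*If $\|\eta(x_0)\|<\sigma$, then $\|\eta\|\le E(0)$ on $O(x_0)$.*

*Proof.* Let $\theta_j$ be the truncation of $(\varphi_j'-w_j)/L$ to $[-1,1]$, extended continuously to $\mathbb R$ by constants. Take $\Phi$ from Theorem 4.2. A nonzero slope active at $Bx_0$ would give $\|\eta(x_0)\|\ge\sigma$. So $0$ is active there, and the convex set
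$$\Omega:=\{x\in U_f:\Phi(Bx)\le\Phi(Bx_0)\}$$
consists of those $x$ for which $0$ is active at $Bx$. On $\Omega$ we have $\|\theta(Bx)\|\le E(0)<1$. No truncation occurs there, and so $\|\eta\|\le E(0)$ on $\Omega$.

Consider a step $x-x'=\lambda a$ with $x\in\Omega$, and let $r$ be active at $Bx'$. By (b), $\theta(Bx')=\eta(x')$. Hence (a) yields
$$\Phi(Bx)\ge\Phi(Bx')+\lambda\langle Ba,r\rangle\ge\Phi(Bx'),$$
so $x'\in\Omega$.

Along an arc, $\Phi(Bx(t))$ is absolutely continuous. For almost every $t$, its derivative equals $\langle r,B\dot x(t)\rangle$ for any active slope $r$. By (a), it is nonincreasing as long as $\|\eta\|\le1$. Since $\|\eta\|\le E(0)<1$ on $\Omega$, continuity shows that an arc starting in $\Omega$ stays there. Thus $O(x_0)\subset\Omega$. □

*Proof of Theorems 5.1 and 5.2.* In the case of Theorem 5.1, put $p:=0$. The implications (ii)⇒(iii) are obvious.

**(iii)⇒(i).** If (i) fails, there are $r\ne0$, $r_k\to r$ and $a_k\in A(p+t_kr_k)$ with $\langle a_k,r\rangle<0$. Here $t_k\to\infty$ in Theorem 5.1, and $t_k=1$ in Theorem 5.2. Choose an invertible $B$ with rows $b_1=r,b_2,\dots,b_n$.

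For a quadratic kernel as in (iii), define $x'$ by $\nabla f(x')=p+t_kr_k$. There is a step from $x_0:=x'+a_k$ to $x'$, and
$$\nabla f(x_0)-p=t_kr_k+\sum_jd_j\langle b_j,a_k\rangle b_j.$$
Take $d_1=t_k/|\langle a_k,r\rangle|$, and take the other weights sufficiently small. Then $\|\nabla f(x_0)-p\|/t_k\to0$, whereas $\|\nabla f(x')-p\|/t_k\to\|r\|$. So (iii) fails.

**(i)⇒(ii).** Given $f$ and $x_0$, we use
$$w:=\varphi'(Bx_0)-B(B^{T}B)^{-1}(\nabla f(x_0)-p).$$
Then $B^{T}w=p$, and there is $\beta=\beta(B)>0$ with
$$L\|\eta(x_0)\|\le\beta\|\nabla f(x_0)-p\|,\qquad\|\nabla f(x)-p\|\le\beta L\|\eta(x)\|.\tag{11}$$
Since each $\varphi_j'$ is strictly increasing, a step $x-x'=\lambda a$ satisfies
$$\eta(x)-\eta(x')=\Delta Ba\tag{12}$$
for some positive diagonal matrix $\Delta$. We will use the following observation. If the matrices $\Delta_k$ are positive and diagonal, then
$$\Delta_kBa_k\to-r\ne0\quad\Longrightarrow\quad\langle a_k,B^{T}r\rangle<0\ \text{ for large }k.\tag{13}$$
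Indeed, $(Ba_k)_j$ eventually has the sign of $-r_j$ whenever $r_j\neq0$.

*The case of Theorem 5.1.* We claim that there are $E(0)\in(0,1)$ and $L_0>0$ such that (b) holds for all $f\in\mathcal F_B$, $w\in\ker B^{T}$ and $L\ge L_0$. Otherwise there are steps with $L_k\to\infty$ whose initial and final values of $\eta$ satisfy $\eta_k\to0$ and $\|\eta_k'\|>1$. We may assume that $r_k:=\eta'_k/\|\eta_k'\|\to r$. Then $a_k\in A(t_kB^{T}r_k)$, where $t_k:=L_k\|\eta_k'\|\to\infty$. Dividing (12) by $\|\eta'_k\|$ and applying (13), we contradict (i) at the vector $B^{T}r$.

For $r\in Q\setminus\{0\}$, assertion (i) provides $E(r)\in(0,\|r\|/2]$ and $t(r)>0$ such that
$$\langle a,B^{T}r\rangle\ge0\quad\text{for }a\in A(tB^{T}\zeta),\ \ \|\zeta-r\|\le E(r),\ \ t\ge t(r).$$
The function $E$ determines $R$ and $\sigma$, independently of $f$. Since $R$ is finite, both (a) and (b) hold for all $L\ge L_1$, where $L_1=L_1(A,B)>0$. Take $L=L_1+\beta\|\nabla f(x_0)\|/\sigma$. Lemma 5.3 and (11) give $\|\nabla f\|\le\beta L$ on $O(x_0)$, as required.

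*The case of Theorem 5.2.* Put $L:=\varepsilon/\beta$. We claim that (b) holds for some $E(0)\in(0,1)$, uniformly in $f$ and in $w$ with $B^{T}w=p$. Consider a step (12) with initial value $\eta$ and final value $\eta'$, where $\|\eta'\|>1$. Let $A_0$ be the maximal monotone mapping used in this step.

The matrix $M:=LB^{T}\Delta B$ is positive definite. By Minty's theorem [4], applied in the inner product defined by $M^{-1}$, the system
$$y_s+Ma_s=p+sLB^{T}\eta,\qquad a_s\in A_0y_s,$$
has a unique solution, which depends continuously on $s\in[0,1]$. Put $\zeta_s:=s\eta-\Delta Ba_s$. Then $y_s=p+LB^{T}\zeta_s$, and uniqueness gives $\zeta_0=0$ and $\zeta_1=\eta'$. So $\|\zeta_s\|=1$ for some $s$.

If the claim failed, we would thus obtain $\zeta_k\to r$ with $\|r\|=1$, and $a_k\in A(p+LB^{T}\zeta_k)$ with $\Delta_kBa_k\to-r$. By (13), this contradicts (i) at the vector $LB^{T}r$.

For $r\ne0$, use (i) at $LB^{T}r$ to choose $E(r)\in(0,\|r\|/2]$ for which the inequality in (a) holds. Lemma 5.3 and (11) now give (ii) with $\delta=\sigma L/\beta$. □

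Even for one fixed smooth kernel, boundedness can fail without separability.

**Proposition 5.4** (A nonseparable kernel)**.** *There is a smooth, supercoercive function $f$ on $\mathbb R^2$ with positive definite Hessian for which a cyclic sequence of steps, taken with the normal cone mappings of four lines, has unbounded gradients.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. For $k\ge1$, put
$$x_k:=\mathrm i^k(k+1-\mathrm ik),\qquad y_k:=\mathrm i^k(1-\mathrm ik),\qquad c_k:=(k+1)^2/2.$$
A direct calculation gives
$$c_j-c_k-\langle y_k,x_j-x_k\rangle=\tfrac12(j-k)^2+e_{jk},$$
where $e_{jk}$ equals $0$, $2jk+k+1$, $2(jk+j+1)$ or $2j+1-k$, according as $j-k\equiv0,1,2$ or $3\pmod4$. Let $\rho_{jk}:=|j-k|$ in the first case, and $\rho_{jk}:=j+k+2$ in the others. The displayed quantity is at least $\rho_{jk}/6$; in the last case, rewrite it as $\frac12(j-k+1)^2+j+\frac12$. Also $|x_j-x_k|\le\sqrt2\rho_{jk}$ and $|y_j-y_k|\le\rho_{jk}$.

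Let $\psi(x):=\sqrt{1+|x|^2}/40$ and
$$\ell_k(x):=c_k-\psi(x_k)+\langle y_k-\nabla\psi(x_k),x-x_k\rangle.$$
Then $\ell_j(x_j)-\ell_k(x_j)\ge\rho_{jk}/12$ and $|\nabla\ell_j-\nabla\ell_k|\le2\rho_{jk}$. Thus $F:=\sup_k\ell_k$ equals $\ell_j$ on the disc of radius $1/24$ about $x_j$. The function $F$ is finite, since $\ell_k(x)=-k^2/2+O(k)$ for fixed $x$. It is supercoercive, since the convex hull of the slopes is $\mathbb R^2$.

Convolve $F$ with a radial mollifier supported in the disc of radius $1/48$, and add $\psi$. The resulting function $f$ has the stated regularity, and $\nabla f(x_k)=y_k$. Finally, $y_k$ lies on the line $\{y:\langle\mathrm i^k,y\rangle=1\}$, and $x_{k-1}-x_k=-2k\,\mathrm i^k$ is normal to that line. □

**Remark 5.5.** The restriction to finite dimensions is also needed. In $\ell^2$, take a hyperplane $a^\perp$, where $a$ has infinite support. The projections onto it with respect to diagonal weights approximate the projection along any coordinate $j$ with $a_j\ne0$. That projection has norm $\|a\|_2/|a_j|$, and these numbers are unbounded. ◊

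## 6 Picard iteration

The next theorem does not require a solution at finite Bregman distance. The operator $T$ may have no fixed point in $U_f$.

**Theorem 6.1** (Picard iteration)**.** *Let $f$ be separable. Let $A_1,\dots,A_N$ be maximal monotone and paramonotone mappings with domain $\mathbb R^n$, each outward at infinity and at every common zero. Assume that the operators $T_i:=(I+A_i\circ\nabla f)^{-1}$ are defined on all of $U_f$. Let $T$ be formed from them by finitely many compositions and convex combinations with positive weights, with every $T_i$ occurring.*

*Then, for each $x_0\in U_f$, the sequence $\{\nabla f(T^kx_0)\}_{k\in\mathbb N}$ converges to a common zero if and only if the closure of $\operatorname{ran}\nabla f$ contains a common zero.*

*Proof.* Necessity is clear. Let $p$ be a common zero in the closure of $\operatorname{ran}\nabla f$. Put $x_k:=T^kx_0$ and $G:=f-\langle p,\cdot\rangle$. If $v=T_iu$, then
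$$G(u)-G(v)=D_f(u,v)+\langle u-v,\nabla f(v)-p\rangle.\tag{14}$$
Both terms on the right are nonnegative, because $u-v\in A_i(\nabla f(v))$. Since $G$ is convex, induction on the expression for $T$ shows that $G(x_k)-G(x_{k+1})$ is at least a fixed positive multiple of each quantity (14) arising in the evaluation of $Tx_k$.

By Theorem 5.1, $\nabla f$ is bounded on $O(x_0)$. Monotone mappings with domain $\mathbb R^n$ are bounded on bounded sets, so $\|x_k\|=O(k)$. For $z\in U_f$ we have
$$G(x_k)\ge G(z)+\langle\nabla f(z)-p,x_k-z\rangle.$$
As $\nabla f(z)$ can be arbitrarily close to $p$, it follows that $\liminf_kG(x_k)/k\ge0$. Hence $G(x_k)-G(x_{k+1})\to0$ along a subsequence. Along it, we may also assume that $\nabla f(x_k)\to\bar y$.

Along this subsequence, both terms in (14) tend to zero at each occurrence of a resolvent. A bounded, continuous, monotone function on an interval is uniformly continuous. Applying this to the truncations of the functions $\varphi'_j$, and using
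$$D_f(u,v)=\sum_j\int_{v_j}^{u_j}\big(\varphi'_j(s)-\varphi'_j(v_j)\big)\,ds,$$
we see that $\nabla f(u)-\nabla f(v)\to0$ at each occurrence.

At a convex combination of points, each coordinate of $\nabla f$ lies between its extreme values at those points. By induction, the gradients at all the intermediate points therefore tend to $\bar y$. Taking limits in the last term of (14), we find $a_i\in A_i\bar y$ with $\langle a_i,\bar y-p\rangle=0$ for each $i$. Paramonotonicity gives $0\in A_i\bar y$.

Finally, all iterates after $x_k$ belong to $O(x_k)$. Theorem 5.2, applied at $\bar y$, shows that the whole sequence $\{\nabla f(x_k)\}_{k\in\mathbb N}$ converges to $\bar y$. □

## 7 Applications

### 7.1 The proximal point method

For the Bregman proximal point method, convergence of the function values is classical. The difficulty is the convergence of the iterates when the solutions lie on the boundary; see [6, 17] for recent work. The following result assumes neither that the iterates are bounded nor that the kernel is finite on the boundary.

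**Proposition 7.1** (Analytic objectives)**.** *Let $g$ be any separable Legendre function and let $Z:=\overline{U_g}$. Let $h:\mathbb R^n\to\mathbb R$ be convex and real analytic, and suppose that it attains its minimum over $Z$. If $y_0\in U_g$, $\lambda_k>0$ and $\sum_k\lambda_k=\infty$, then the sequence*
$$y_{k+1}:=\operatorname*{argmin}_{y\in U_g}\big\{\lambda_kh(y)+D_g(y,y_k)\big\}$$
*converges to a minimizer of $h$ over $Z$.*

*Proof.* The iterates exist because $h$ is bounded below on $Z$, $D_g(\cdot,y_k)$ is coercive and $g$ is Legendre. Let $f:=g^*$, restricted to the interior of its domain, and let $x_k:=\nabla g(y_k)$. Then $f$ is separable, $y_k=\nabla f(x_k)$ and
$$x_k-x_{k+1}=\lambda_k\nabla h(y_{k+1}).\tag{15}$$
The values $h(y_k)$ do not increase. For $z\in U_g$, the three-point identity gives
$$\lambda_k\big(h(y_{k+1})-h(z)\big)\le D_g(z,y_k)-D_g(z,y_{k+1}).$$
Summing, we get $h(y_k)\to\min_Zh$.

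If $p$ and $p+r$ both minimize $h$ over $Z$, then $h$ is constant on the segment joining them. By analyticity it is constant on $p+\mathbb Rr$. By convexity, $\langle\nabla h,r\rangle\equiv0$ on $\mathbb R^n$.

We claim that the restriction of $\nabla h$ to $S:=\{y\in Z:h(y)\le h(y_0)\}$ is outward at infinity. If $r$ is not a recession direction of $S$, then $tN\cap S=\emptyset$ for a small neighborhood $N$ of $r$ and large $t$. If it is one, and $p$ is a minimizer, then $h$ is bounded above on $p+\mathbb R_+r$. So $p+r$ is a minimizer and $\langle\nabla h,r\rangle\equiv0$. This proves the claim. By Theorem 5.1, $\{y_k\}_{k\in\mathbb N}$ is bounded. It therefore has a cluster point $p$, which is a minimizer.

The mapping $A:=\nabla h+N_Z$ is maximal monotone, $0\in Ap$, and (15) is a step for $A$. We check that $A$ is outward at $p$. If $p+r\notin Z$, then $A$ is empty near $p+r$. Let $p+r\in Z$. Since $Z$ is a box, $N_Z(y)\subset N_Z(p+r)$ for $y$ near $p+r$, and these normals pair nonnegatively with $r$. The function $\langle\nabla h,r\rangle$ vanishes identically if $p+r$ is a minimizer. Otherwise it is positive near $p+r$, because
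$$\langle\nabla h(p+r),r\rangle\ge h(p+r)-h(p)>0.$$
Theorem 5.2 now yields $y_k\to p$. □

### 7.2 Convex feasibility problems

For a Legendre function $f$, a step for $N_C$ is the right Bregman projection onto $\{x:\nabla f(x)\in C\}$. In the variable $y=\nabla f(x)$, it is the left Bregman projection onto $C$ with respect to $f^*$. We can describe exactly the sets to which Theorem 5.1 applies. The condition is related to the asymptotically linear sets of [2].

**Proposition 7.2** (Admissible sets)**.** *Let $C\subset\mathbb R^n$ be nonempty, closed and convex. Then $N_C$ is outward at infinity if and only if $C=K+P$, where $K$ is compact and convex and $P$ is a polyhedral cone.*

*Proof.* Let $C=K+P$. If $r\notin P$, then $tN\cap C=\emptyset$ for a small neighborhood $N$ of $r$ and large $t$. Let $r\in P$, and let $y=z+c\in tN$ with $z\in K$ and $c\in P$. For small $N$ and large $t$, the point $c/t$ is close to $r$. Since $P$ is polyhedral,
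$$N_C(y)\subset N_P(c/t)\subset N_P(r)\subset r^\perp.$$

Conversely, let $N_C$ be outward at infinity. Passing to the orthogonal complement of the lineality space, we may assume that $C$ contains no line. Suppose that $a_k$ exposes a point $y_k$ of $C$, where $\|y_k\|\to\infty$ and $y_k/\|y_k\|\to r$. Then $y_k+r\in C$, so $\langle a_k,r\rangle<0$, which is impossible. Hence the exposed points are bounded.

Exposed points are dense among the extreme points, and $C$ is the sum of the convex hull of its extreme points and its recession cone $P$ [20, Theorems 18.5 and 18.6]. So $C=K+P$ with $K$ compact and convex.

If $P$ were not polyhedral, a compact base of $P$ would have infinitely many exposed points. We could then find $r_k\to r$ in this base, and vectors $a_k$ nonpositive on $P$, with
$$\langle a_k,r_k\rangle=0>\langle a_k,r\rangle.$$
If $z_k$ maximizes $\langle a_k,\cdot\rangle$ on $K$, then $a_k\in N_C(z_k+kr_k)$. This again contradicts outwardness. □

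Thus a finite family of nonempty closed convex sets satisfies Theorem 5.1(ii) exactly when each of its members has this form. The sets need not intersect.

### 7.3 Reaction networks

A reaction network is a finite family of pairs $(\alpha_j,\beta_j)$ of vectors in $\mathbb R^n$. It is *endotactic* [8] if the following holds for each $r$: among the reactions with $\langle r,\beta_j-\alpha_j\rangle\ne0$, all those which maximize $\langle r,\alpha_j\rangle$ satisfy $\langle r,\beta_j-\alpha_j\rangle<0$. Weakly reversible networks are endotactic [8].

Boundedness and persistence were proved in [15] for weakly reversible networks with constant rates and mass-action kinetics, which is the case $\psi_i(s)=s$ below. See also [7, 16].

**Proposition 7.3** (Arbitrary increasing activities)**.** *For each endotactic network and each $\kappa\ge1$, there is $C$ with the following property. Let $\psi_1,\dots,\psi_n$ be any increasing homeomorphisms of $(0,\infty)$, and let $k_j(t)\in[1/\kappa,\kappa]$ be measurable. Then every positive, locally absolutely continuous solution of*
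$$\dot x=\sum_jk_j(t)\prod_i\psi_i(x_i)^{\alpha_{ji}}\,(\beta_j-\alpha_j)$$
*satisfies, at all times $t\ge0$ at which it is defined,*
$$\max_i|\log\psi_i(x_i(t))|\le C\Big(1+\max_i|\log\psi_i(x_i(0))|\Big).$$
*In particular, it stays in a compact subset of the open positive orthant.*

*Proof.* Let $f$ be separable with $\varphi_i'=\log\psi_i$. The solutions are arcs for the mapping
$$Ay:=\Big\{-\sum_jk_je^{\langle\alpha_j,y\rangle}(\beta_j-\alpha_j):k_j\in[1/\kappa,\kappa]\Big\},$$
which does not depend on the functions $\psi_i$.

Fix $r$. If no reaction has $\langle r,\beta_j-\alpha_j\rangle>0$, then $\langle a,r\rangle\ge0$ on the whole range of $A$. Otherwise, endotacticity gives a reaction $l$ with $\langle r,\beta_l-\alpha_l\rangle<0$ and $\langle r,\alpha_l\rangle>\langle r,\alpha_j\rangle$ for all such $j$. For a small neighborhood $N$ of $r$ and large $t$, the $l$th term dominates all these terms on $tN$. So $A$ is outward at infinity, and Theorem 5.1 applies. □
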